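# The Exact Error Exponent of Expurgated Random Binning for Positive Markov Sources and the Two-Dimensional Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error exponent of random binning followed by the best possible expurgation, in a growing but subexponential number of rounds, for source coding with decoder side information. The result holds for strictly positive finite-alphabet sources that satisfy a mixing condition. The expurgated part of the exponent is given by the growth rate of a matrix norm, and the optimal dual-domain cost function is the fixed point of an explicit contraction. For a positive Markov chain observed through a positive memoryless channel, the exponent at rate $R$ is within $2\log|\mathcal X|$ of the energy, at entropy $R$, of a two-dimensional lattice model. For a binary symmetric chain and channel, this is the square-lattice Ising model. In that case we use Onsager's solution to show that the exponent has no finite-letter expression, in the sense of definability in the real exponential field. We also show that it is then asymptotically optimal among all codes as first the noise and then the rate tend to zero.

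## I. Introduction

Consider a source that emits a pair of sequences $(\boldsymbol X,\boldsymbol Y)$ of length $n$, with law $P_n$, over finite alphabets $\mathcal X$ and $\mathcal Y$. The encoder places $\boldsymbol X$ in one of $M\approx e^{nR}$ bins. The decoder must recover $\boldsymbol X$ from the bin index and $\boldsymbol Y$, and we denote its error probability by $p_e$. This is the Slepian–Wolf problem [1]. We study the exponential decay of $p_e$ when the source has memory.

For a memoryless source with distribution $P$, Gallager [2] showed that the average error probability of random binning is at most $M^{-\rho}e^{nE_0(\rho;P)}$ for every $\rho\in[0,1]$, where

$$E_0(\rho;P)=\log\sum_y\Big(\sum_xP(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}.\tag{1}$$

Conversely, if $P>0$ and $R<\log|\mathcal X|$, no sequence of codes with rates tending to $R$ has an exponent above the sphere-packing exponent [2], [3]

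$$E_{\rm sp}(R)=\sup_{\rho\ge0}\ \rho R-E_0(\rho;P).\tag{2}$$

The function $E_0$ is convex, so the two bounds agree up to the critical rate $R_{\rm cr}=E_0'(1;P)$.

### A. Expurgated exponent

At high rates, Csiszár and Körner [4] improved on random binning by graph decomposition. Kelly and Wagner [5] obtained further gains for some distributions with zeros.

Recently, Dabirnia, Joudeh and Guillén i Fàbregas [6] derived the Csiszár–Körner exponent by repeated expurgation. Sequences that are badly served by one random binning are removed and binned afresh, and the encoder also reports the round. For every $\rho\ge1$ they obtain

$$p_e\le\Big(\frac{\mathrm{poly}(n)}{M}\Big)^{\rho}G(\rho,g;P_n),\qquad G(\rho,g;P)=\sum_x\Bigg(\sum_{\bar x}\bigg(\sum_yP(x,y)\frac{g(\bar x,y)}{g(x,y)}\bigg)^{\frac1\rho}\Bigg)^{\rho}.\tag{3}$$

Here $g=e^{c}q^{s}$ combines a decoding metric $q$, a parameter $s\ge0$ and a cost function $c$ of the source type. For memoryless sources, they show that the maximum-likelihood (ML) metric with an optimized cost recovers the exponent of [4].

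### B. Sources with Memory

The bound (3) is valid for sources with memory, but it is evaluated in [6] only for memoryless ones. We ask what exponent the method attains for a Markov source, if both the expurgated sequences and the decoder are chosen optimally.

Earlier work suggests a one-dimensional answer. Random-binning bounds for Markov sources have been expressed, under structural assumptions, through Perron roots of finite matrices [7]. The same is true of Gilbert–Varshamov bounds for constrained systems [8]. A binary Markov chain in noise is equivalent to an Ising chain in a random field [9]. The known statistical-mechanical reading of expurgated bounds [10] involves no lattice.

We show that the answer is two-dimensional. A source code cannot discard sequences. The best cost of a sequence therefore depends on the costs of its competitors, which depend on the costs of their competitors, and so on. These successive sequences form the rows of a planar lattice, and $\rho$ acts as its temperature.

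To speak of the exponent of the method, rather than that of a bound, we also need a converse. Ensemble tightness is known for a particular sequential construction of channel codes [11]. The converse needed here must cover every way of choosing the expurgated sequences.

### C. Contribution

- In Section II-A, we minimize (3) over all metrics and costs for any strictly positive source, and identify the minimizer.
- In Section II-B, we give the exact exponent of optimally expurgated random binning for strictly positive mixing sources, at all rates $0<R<\log|\mathcal X|$. The converse method is developed in Section III. It applies to this ensemble of codes, not to all codes.
- In Sections II-C and II-D, we relate the exponent of a positive Markov source with memoryless side information to a planar lattice model. In the binary symmetric case, we obtain the exponent in closed form up to $2\log2$, rule out finite-letter expressions, and compare with all codes at low noise and low rate.

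### D. Notation

Sequences are written in bold and logarithms are natural. A *random binning* assigns sequences to bins independently and uniformly. A distribution $\pi$ of a pair $(X,\bar X)$ is *symmetric* if $\pi(x,\bar x)=\pi(\bar x,x)$. We write $\delta(R)\in(0,\frac12)$ for the number whose binary entropy is $R$, and "w.h.p." for "with probability tending to one".

## II. Main Results

### A. Optimal Metric and Cost

Let $P$ be a strictly positive distribution on a finite product set. Its letters may themselves be sequences. Define the matrices

$$B(x,\bar x)=\sum_y\sqrt{P(x,y)P(\bar x,y)},\qquad T(x,\bar x)=B(x,\bar x)^{1/\rho},$$

and the function

$$\Lambda(\rho;P)=\begin{cases}E_0(\rho;P),&0\le\rho\le1,\\[1mm] \displaystyle\rho\log\max_{Q}\sum_{x,\bar x}T(x,\bar x)\big(Q(x)Q(\bar x)\big)^{\frac{\rho-1}{2\rho}},&\rho>1,\end{cases}\tag{4}$$

where $Q$ ranges over distributions on $\mathcal X$. Note that $\Lambda(1;P)=\log\sum_{x,\bar x}B(x,\bar x)$. For a symmetric $\pi$, let

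$$\mathcal E(\pi)=-H(X)-\mathbb E[\log B(X,\bar X)].$$

**Theorem 1.** *Let $P>0$ and $\rho\ge1$. The equation*

$$v(x)=\Big(\sum_{\bar x}T(x,\bar x)v(\bar x)\Big)^{\frac{\rho-1}{\rho+1}}\tag{5}$$

*has a unique positive solution $v$, which is continuous in $\rho$. Iterating (5) from any positive vector converges to $v$ geometrically. Moreover,*

$$\min_{g>0}\ \log G(\rho,g;P)=\Lambda(\rho;P)=\max_{\pi\ \mathrm{symmetric}}\ \rho H(\bar X|X)-\mathcal E(\pi).\tag{6}$$

*The extrema are attained by $g(x,y)=v(x)^\rho\sqrt{P(x,y)}$ and $\pi_\rho(x,\bar x)\propto v(x)T(x,\bar x)v(\bar x)$.*

*Proof.* See Section V. ∎

For a memoryless source, the two outer expressions in (6) correspond to the dual and primal exponents of [6] and [4]. Theorem 1 adds the norm form (4) and the optimal cost $e^{c(x)}=v(x)^\rho\sqrt{P_X(x)}$. The iteration (5) is an instance of the nonlinear power method [12].

### B. Expurgated Random Binning

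**Definition 1.** The *expurgated random binning ensemble* with $k$ rounds consists of independent random binnings $\Phi_1,\dots,\Phi_k$ of $\mathcal X^n$, each into $M$ bins. An *expurgation rule* is any map $j:\mathcal X^n\to\{1,\dots,k\}$, chosen with full knowledge of the binnings. The encoder sends $\big(j(\boldsymbol x),\Phi_{j(\boldsymbol x)}(\boldsymbol x)\big)$, and the sequences that share a message form a *cell*. The random variable $p_n^*$ is the least error probability over all expurgation rules and all decoders.

This is the procedure of [6], run on randomly drawn binnings and with no restriction on what is expurgated. Since $j$ can also carry the type of $\boldsymbol x$, the definition covers type-by-type coding. It likewise covers any partition into subexponentially many classes.

**Definition 2.** A source is *regular* if every $P_n$ is strictly positive and there is a $\kappa<\infty$ such that, for all lengths and all sequences,

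$$e^{-\kappa}\le\frac{P_{m+n}(\boldsymbol x\boldsymbol x',\boldsymbol y\boldsymbol y')}{P_m(\boldsymbol x,\boldsymbol y)\,P_n(\boldsymbol x',\boldsymbol y')}\le e^{\kappa}.\tag{7}$$

**Theorem 2.** *For a regular source, the limit $\Lambda(\rho)=\lim_n\frac1n\Lambda(\rho;P_n)$ exists, and*

$$\Big|\Lambda(\rho)-\frac1n\Lambda(\rho;P_n)\Big|\le\frac\kappa n\qquad\text{for all }n\ge1,\ \rho\ge0.\tag{8}$$

*Let $0<R<\log|\mathcal X|$, $\frac1n\log M\to R$, $k\to\infty$ and $\frac1n\log k\to0$. Then $-\frac1n\log p_n^*$ converges in probability to*

$$E(R)=\sup_{\rho\ge0}\ \rho R-\Lambda(\rho).\tag{9}$$

*Proof.* The direct part is the argument of [6], used with the metric of Theorem 1. The converse rests on Lemma 1 of Section III. Both parts can be found in Section VI. ∎

By (5) and (8), each $\Lambda(\rho)$ can be computed to any prescribed accuracy.

### C. Markov Sources

Let $\boldsymbol X$ be a Markov chain with a strictly positive initial distribution and a strictly positive transition matrix $\Gamma$. Let $\boldsymbol Y$ be its output through a strictly positive memoryless channel $W$. We call this a *positive Markov source*. It is regular, because the ratio in (7) is a transition probability divided by an initial probability.

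Let $d(x,\bar x)=-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$. Give an $n\times m$ array with entries in $\mathcal X$ the energy

$$\mathcal H=\sum_{i,j}\log\frac1{\Gamma(x_{i+1,j}\,|\,x_{i,j})}+\sum_{i,j}d(x_{i,j},x_{i,j+1}).\tag{10}$$

Thus the source supplies the horizontal bonds and the side information supplies the vertical bonds. Define

$$f(\rho)=\lim_{n,m\to\infty}\frac1{nm}\log\sum_{\rm arrays}e^{-\mathcal H/\rho},\qquad U(R)=\sup_{\rho>0}\ \rho\big(R-f(\rho)\big).$$

The limit is the usual pressure at temperature $\rho$, and $U(R)$ is the energy per site as a function of the entropy per site.

**Theorem 3.** *For every positive Markov source and $0<R<\log|\mathcal X|$,*

$$U(R)-2\log|\mathcal X|\le E(R)\le U(R).\tag{11}$$

*Proof.* For the law $P_n$ we have

$$T(\boldsymbol x,\bar{\boldsymbol x})=P_{\boldsymbol X}(\boldsymbol x)^{\frac1{2\rho}}\,e^{-\frac1\rho\sum_id(x_i,\bar x_i)}\,P_{\boldsymbol X}(\bar{\boldsymbol x})^{\frac1{2\rho}}.$$

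This is the row-to-row transfer matrix of (10): the trace of $T^m$ equals the partition function up to a boundary factor $e^{O(n+m)}$. Hence $f(\rho)=\lim_n\frac1n\log\lambda_n$, where $\lambda_n$ is the Perron root of $T$.

Let $\rho>1$ and $p=\frac{2\rho}{\rho-1}>2$. Over nonzero nonnegative vectors $z$,

$$\lambda_n=\max_z\frac{z^{\sf T}Tz}{\|z\|_2^2},\qquad e^{\Lambda(\rho;P_n)/\rho}=\max_z\frac{z^{\sf T}Tz}{\|z\|_p^2}.$$

Since $\|z\|_p^2\le\|z\|_2^2\le|\mathcal X|^{n/\rho}\|z\|_p^2$, we obtain $0\le\Lambda(\rho)-\rho f(\rho)\le\log|\mathcal X|$.

Now let $0<\rho\le1$. The matrix $B$ is a Gram matrix of trace one and $T\le B$ entrywise, so $\lambda_n\le1$. The diagonal of $T$ gives $\lambda_n\ge\max_{\boldsymbol x}P_{\boldsymbol X}(\boldsymbol x)^{1/\rho}\ge|\mathcal X|^{-n/\rho}$. Also, (1) gives $0\le\Lambda(\rho)\le\log|\mathcal X|$. Therefore $0\le\Lambda(\rho)-\rho f(\rho)\le2\log|\mathcal X|$.

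Finally, the term $\rho=0$ in (9) is zero, while $U(R)\ge R-f(1)>0$. Taking suprema gives (11). ∎

The gap in (11) depends only on the alphabet size, whereas the exponent is unbounded over the family of sources. The theorem is therefore most precise for predictable sources with reliable side information.

### D. Special case: binary symmetric chain and channel

Let $\boldsymbol X$ be a stationary binary chain that changes state with probability $\alpha\in(0,\frac12)$. Let $W$ be a binary symmetric channel with crossover probability $\gamma\in(0,\frac12)$. We use the parameters

$$a=\log\frac{1-\alpha}{\alpha},\qquad b=-\log\Big(2\sqrt{\gamma(1-\gamma)}\Big),$$

which range over $(0,\infty)^2$, and we write $E(R;a,b)$ for the exponent (9).

Apart from a constant $-\log(1-\alpha)$ per horizontal bond, (10) charges $a$ for each horizontal disagreement and $b$ for each vertical one. This is the square-lattice Ising model in zero field. By Onsager's theorem [13], its pressure at unit temperature is

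$$F(a,b)=\log2-\frac{a+b}2+\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\log\big(\cosh a\cosh b-\sinh a\cos\theta-\sinh b\cos\varphi\big)\,d\theta\,d\varphi.\tag{12}$$

Define

$$u(R;a,b)=\sup_{\rho>0}\ \rho\Big(R-F\big(\tfrac a\rho,\tfrac b\rho\big)\Big).\tag{13}$$

**Corollary 1.** *For all $a,b>0$ and $0<R<\log2$, we have $|E(R;a,b)-u(R;a,b)|\le2\log2$. In particular,*

$$\lim_{\beta\to\infty}\frac1\beta E(R;\beta a,\beta b)=u(R;a,b).\tag{14}$$

*Proof.* Here $U=u-\log(1-\alpha)$ and $0<-\log(1-\alpha)<\log2$, so the first claim follows from (11). The function $u$ is homogeneous of degree one in $(a,b)$, which gives (14). ∎

The exponents of [4] and [6] are optimizations over finitely many parameters. To ask whether such a form survives memory, we need a definition of "finite-letter", an issue raised by Körner [14]. We adopt a broad one.

**Definition 3.** A function of finitely many real variables is *finite-letter* if it is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$.

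This class contains every expression built from arithmetic, $\exp$, $\log$ and nested suprema and infima over a fixed number of real variables, under constraints of the same kind. It thus includes all primal and dual exponents with auxiliary alphabets of fixed size, over blocks of any fixed length. It also includes Perron roots of matrices of fixed size.

**Theorem 4.** *The function $E(R;a,b)$ on $(0,\log2)\times(0,\infty)^2$ is not finite-letter. More strongly, no finite-letter function $\tilde E$ satisfies*

$$\tilde E(R;\beta a,\beta b)-E(R;\beta a,\beta b)=o(\beta)\quad\text{as }\beta\to\infty$$

*for all $(R,a,b)$ in this set.*

*Proof.* We extract the arcsine from (12) along the critical curve of the Ising model, and then apply a theorem of Bianconi. See Section VII. ∎

Now let $E_{\rm opt}(R;a,b)$ be the supremum of $\limsup_n-\frac1n\log p_e$ over all sequences of codes with rates tending to $R$.

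**Proposition 1.** *For all $a,b>0$ and $0<R<\log2$,*

$$E_{\rm opt}(R;a,b)\le2(a+b)\,\delta(R)+\log8.\tag{15}$$

*Moreover, for all $a,b>0$,*

$$\lim_{R\to0}\ \limsup_{\beta\to\infty}\ \frac{E_{\rm opt}(R;\beta a,\beta b)}{E(R;\beta a,\beta b)}=1.$$

*Proof.* A sequence $\boldsymbol x$ of weight $w$ changes state at most $2w$ times. Since $\gamma\ge e^{-2b}/4$, it satisfies $P_n(\boldsymbol x,\boldsymbol 0)\ge8^{-n}e^{-2(a+b)w}$. Let $w/n$ tend to a number slightly above $\delta(R)$. Then such sequences eventually outnumber the bins, so one of them is decoded wrongly when $\boldsymbol y=\boldsymbol 0$. This proves (15).

With $s=e^{-a}$ and $t=e^{-b}$, formula (12) becomes

$$F=\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\log\Big((1+s^2)(1+t^2)-2t(1-s^2)\cos\theta-2s(1-t^2)\cos\varphi\Big)\,d\theta\,d\varphi.$$

Near $(s,t)=(0,0)$ this expression is analytic, even in each variable, and zero on both axes. Hence $F=O(s^2t^2)$.

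In (13), choose $\rho$ so that $e^{-2(a+b)/\rho}=R/\log(1/R)$. As $R\to0$ we get $F(a/\rho,b/\rho)=o(R)$, and so

$$u(R;a,b)\ge(1-o(1))\frac{2(a+b)R}{\log(1/R)}=(1-o(1))\,2(a+b)\,\delta(R).$$

The second claim now follows from (14), (15) and $E\le E_{\rm opt}$. ∎

### E. Numerical example

Let $\frac\alpha{1-\alpha}=e^{-J}$ and $\frac\gamma{1-\gamma}=e^{-2J}$ with $J$ large, so that $a=J$ and $b=J+O(1)$. Since $F$ is 1-Lipschitz in $b$, so is $u$, and Corollary 1 gives $E(R)=J\,u(R;1,1)+O(1)$.

At the Ising critical point $a_{\rm c}=\log(1+\sqrt2)$, we have $F(a_{\rm c},a_{\rm c})=\frac12\log2+\frac{2\mathsf G}\pi-a_{\rm c}$, where $\mathsf G$ is Catalan's constant [13]. By (21) below, both partial derivatives of $F$ there equal $-\frac12\big(1-\frac1{\sqrt2}\big)$. Hence $\rho=1/a_{\rm c}$ is optimal for $u(R;1,1)$ at the rate

$$R_*=\frac12\log2+\frac{2\mathsf G}\pi-\frac{a_{\rm c}}{\sqrt2}\approx0.3065\ \text{nats},\qquad\text{and}\qquad u(R_*;1,1)=1-\frac1{\sqrt2}.$$

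For comparison, consider (3) with the ML or the maximum a posteriori (MAP) metric, any $s\ge0$, and any cost that depends only on the type. We keep only the following terms:

- the sequence $\boldsymbol x=0^{n/2}1^{n/2}$;
- the sequences $\bar{\boldsymbol x}$ obtained from it by flipping $w/2$ symbols in each half;
- the side information $\boldsymbol y=\bar{\boldsymbol x}$.

The costs cancel, because the types agree. The metric ratio is at least one, because the flips gain a factor $e^{2Jw}$ in likelihood and lose a factor at most $e^{2Jw}$ in prior probability. If $w/n$ is slightly above $\delta(R)$, there are more than $M$ such $\bar{\boldsymbol x}$. The bound (3) is then at least $P_n(\boldsymbol x,\bar{\boldsymbol x})\ge4^{-n}e^{-J(2w+1)}$, so its exponent is at most $2\delta(R)J+\log4$.

Since $\delta(R_*)\approx0.0917$, we obtain the following values.

| Exponent at rate $R_*$, divided by $J$, as $J\to\infty$ | Value |
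|---|---|
| Bound (3) with ML or MAP metric and type-dependent cost | at most $0.184$ |
| Optimally expurgated random binning | $1-1/\sqrt2\approx0.293$ |
| Any code, by (15) | at most $0.367$ |

As $R\to0$, the second quantity is asymptotic to the third, while the first is asymptotically at most half of it.

## III. Converse Method

In this section we show that no expurgation rule can remove the confusable pairs from a random binning. We first show that every large set of typical sequences contains many such pairs. We then transfer this property to the random bins.

Throughout, the source is memoryless with distribution $P>0$, and $\frac1n\log M\to R>0$, $\log k=o(n)$. Each $\Phi_j$ is a random binning, but the rounds need not be independent of one another. Fix a strictly positive symmetric $\pi$ with marginal $Q$, and an $\epsilon>0$ such that $H(\bar X|X)-2\epsilon>R$. Write $\bar b=\mathbb E_\pi[\log B(X,\bar X)]$.

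### A. Confusable Pairs

Define

$$\omega(\boldsymbol x,\bar{\boldsymbol x})=\sum_{\boldsymbol y}\min\{P^n(\boldsymbol x,\boldsymbol y),P^n(\bar{\boldsymbol x},\boldsymbol y)\}.$$

Two distinct sequences in one cell contribute at least $\omega(\boldsymbol x,\bar{\boldsymbol x})$ to the error probability of any decoder.

Given the pair, draw $Y_i$ independently with probabilities $\sqrt{P(x_i,y)P(\bar x_i,y)}/B(x_i,\bar x_i)$. Then

$$\omega(\boldsymbol x,\bar{\boldsymbol x})=\prod_iB(x_i,\bar x_i)\cdot\mathbb E\Big[e^{-|L|/2}\Big],\qquad L=\sum_i\log\frac{P(x_i,Y_i)}{P(\bar x_i,Y_i)}.$$

If the pair is drawn from $\pi^n$, the summands of $L$ are i.i.d., and they have mean zero by symmetry. By the law of large numbers, the pair satisfies w.h.p.

$$\omega(\boldsymbol x,\bar{\boldsymbol x})\ge e^{n(\bar b-\epsilon)}\quad\text{and}\quad\pi^n(\boldsymbol x,\bar{\boldsymbol x})\le e^{-n(H(X,\bar X)-\epsilon)}.\tag{16}$$

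Let $\mathcal V=\{\boldsymbol x:|\log Q^n(\boldsymbol x)+nH(X)|\le n^{3/4}\}$. Then $Q^n(\mathcal V)\to1$ and $|\mathcal V|=e^{nH(X)+o(n)}$. Form a graph on $\mathcal V$ by joining two distinct sequences when $\omega\ge e^{n(\bar b-2\epsilon)}$. Put

$$\eta=\frac1{8k},\qquad\Delta=e^{n(H(\bar X|X)-2\epsilon)}.$$

We claim that, for large $n$, every $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|\ge\eta|\mathcal V|$ has a vertex with at least $\Delta$ neighbours in $\mathcal S$.

Indeed, $Q^n(\mathcal S)\ge e^{-o(n)}$ uniformly over such sets. By the blowing-up lemma [15, Ch. 5], there is an $\ell=o(n)$ such that the Hamming $\ell$-neighbourhood of $\mathcal S$ has $Q^n$-probability $1-o(1)$, again uniformly. So with $\pi^n$-probability at least $\frac12$, both members of the pair lie in this neighbourhood and (16) holds. There are therefore at least $\frac12e^{n(H(X,\bar X)-\epsilon)}$ such pairs.

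Move both members of each pair to nearest points of $\mathcal S$. Each resulting pair has at most $e^{o(n)}$ preimages. The value of $\omega$ changes by a factor at most $(\max P/\min P)^{2\ell}=e^{o(n)}$. Since $|\mathcal S|\le e^{nH(X)+o(n)}$, some vertex has at least $e^{n(H(\bar X|X)-\epsilon)-o(n)}-1\ge\Delta$ neighbours in $\mathcal S$. This proves the claim. In particular, $|\mathcal V|\ge\Delta$.

### B. Random Bins

We use the algorithm of Kleitman and Winston [16]; see [17] for its application to random subsets. Let $\mathcal I$ be an independent set of the graph. Start from $\mathcal S=\mathcal V$ and $\mathcal F=\emptyset$. While $|\mathcal S|\ge\eta|\mathcal V|$, take the lexicographically first vertex $\boldsymbol x$ of maximum degree within $\mathcal S$, and proceed as follows:

- If $\boldsymbol x\notin\mathcal I$, delete it from $\mathcal S$.
- If $\boldsymbol x\in\mathcal I$, add it to $\mathcal F$, and delete it and its neighbours from $\mathcal S$.

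At the end, $\mathcal I\subseteq\mathcal F\cup\mathcal S$ and $|\mathcal S|<\eta|\mathcal V|$. By the claim, $|\mathcal F|\le|\mathcal V|/\Delta$. Running the algorithm on $\mathcal F$ in place of $\mathcal I$ gives the same final set. Hence there are at most $(|\mathcal V|+1)^{|\mathcal V|/\Delta}$ possible final sets, and this family does not depend on the binnings.

Let $\mu=\eta|\mathcal V|/M$. The number of elements of a given final set in a given bin is binomial with mean at most $\mu$. It exceeds $3\mu$ with probability at most $e^{(e-1)\mu-3\mu}\le e^{-\mu}$. The probability that this happens for some final set and some bin is thus at most

$$kM\exp\Big\{-\frac{|\mathcal V|}\Delta\Big(\frac{\eta\Delta}M-\log(|\mathcal V|+1)\Big)\Big\}.$$

This tends to zero, because $\eta\Delta/M$ grows exponentially. So w.h.p. every independent set contained in a bin has size at most $3\mu+|\mathcal V|/\Delta\le4\mu$.

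On this event, consider any expurgation rule, and choose a maximal matching among the vertices of $\mathcal V$ in each cell. The unmatched vertices of a cell form an independent set inside a bin. In total, at most $4\mu kM=|\mathcal V|/2$ vertices are unmatched. The cells therefore contain at least $|\mathcal V|/4$ disjoint edges, and

$$p_n^*\ge\frac{|\mathcal V|}4\,e^{n(\bar b-2\epsilon)}\ge e^{-n(\mathcal E(\pi)+3\epsilon)}.$$

Since $\epsilon$ can be arbitrarily small, this establishes the following lemma.

**Lemma 1.** *Under the assumptions of this section, let $\pi$ be strictly positive and symmetric with $H(\bar X|X)>R$. Then for every $\epsilon>0$, w.h.p. $p_n^*\ge e^{-n(\mathcal E(\pi)+\epsilon)}$.*

## IV. Conclusions

We have found the exact exponent of optimally expurgated random binning for regular sources, together with a metric that attains it. For positive Markov sources, the exponent follows the energy–entropy curve of a planar lattice model to within $2\log|\mathcal X|$. The finite-letter form of the memoryless exponent is already lost for a binary symmetric chain in binary symmetric noise. Our converse uses positivity, and sources with zeros are left open. The reliability function over all codes also remains unknown at high rates, apart from the limit in Proposition 1.

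## V. Proof of Theorem 1

Let $\theta=\frac{\rho-1}{\rho+1}\in[0,1)$. The map $z\mapsto\theta\log(Te^z)$, with $\log$ and $\exp$ taken entrywise, is a $\theta$-contraction in the maximum norm. It depends continuously on $\rho$. Banach's fixed-point theorem gives the statements about $v$.

For a given $g$, define

$$A(x,\bar x)=\Big(\sum_yP(x,y)\frac{g(\bar x,y)}{g(x,y)}\Big)^{1/\rho},\qquad r(x)=\sum_{\bar x}A(x,\bar x),\tag{17}$$

so that $G=\sum_xr(x)^\rho$. By the Cauchy–Schwarz inequality, $A(x,\bar x)A(\bar x,x)\ge T(x,\bar x)^2$.

If $\rho=1$, then $v\equiv1$. The arithmetic–geometric mean inequality gives $G\ge\sum B$, with equality for $g=\sqrt P$. The objective on the right of (6) is $H(X,\bar X)+\mathbb E[\log B]$. Its maximum is $\log\sum B$, attained at $\pi\propto B$. This settles the case $\rho=1$.

Now let $\rho>1$ and $p=\frac{2\rho}{\rho-1}$. For a distribution $Q$, put $z=Q^{1/p}$. The arithmetic–geometric mean and Hölder inequalities give

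$$z^{\sf T}Tz\le\sum_{x,\bar x}\frac{z(x)^2A(x,\bar x)+z(\bar x)^2A(\bar x,x)}2=\sum_xQ(x)^{1-\frac1\rho}\,r(x)\le G^{1/\rho}.$$

Hence $\Lambda(\rho;P)\le\log G(\rho,g;P)$ for every $g$.

Equation (5) reads $Tv=v^{p-1}$. Let $\sigma=\sum_xv(x)^p=v^{\sf T}Tv$. For $g=v^\rho\sqrt P$ we have $A(x,\bar x)=T(x,\bar x)v(\bar x)/v(x)$, so $r=v^{p-2}$. As $\rho(p-2)=p$, this gives $G=\sigma$. On the other hand, the choice $Q=v^p/\sigma$ gives $z^{\sf T}Tz=\sigma^{1-2/p}=\sigma^{1/\rho}$. Therefore

$$\min_g\log G(\rho,g;P)=\Lambda(\rho;P)=\log\sum_xv(x)^p.\tag{18}$$

Finally, let $\pi$ be symmetric with marginal $Q$, and again put $z=Q^{1/p}$. By Jensen's inequality,

$$\rho H(\bar X|X)-\mathcal E(\pi)=\rho\,\mathbb E\Big[\log\frac{z(X)T(X,\bar X)z(\bar X)}{\pi(X,\bar X)}\Big]\le\rho\log z^{\sf T}Tz\le\Lambda(\rho;P).$$

The marginal of $\pi_\rho$ is $v^p/\sigma$, so both inequalities are equalities for $\pi=\pi_\rho$. ∎

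## VI. Proof of Theorem 2

*Existence of the limit.* The function $\Lambda(\rho;\cdot)$ is additive over product distributions. For $\rho\le1$ this is clear from (1). For $\rho>1$ it follows from (18), because the tensor product of two solutions of (5) solves (5) for the product source.

Moreover, $e^{\Lambda(\rho;P)}$ is increasing and homogeneous of degree one in $P$. So (7) yields

$$\big|\Lambda(\rho;P_{m+n})-\Lambda(\rho;P_m)-\Lambda(\rho;P_n)\big|\le\kappa.$$

Applying Fekete's lemma to $\Lambda(\rho;P_n)\pm\kappa$ gives the limit and (8).

*Achievability.* Fix $\rho\ge0$ and $\epsilon>0$. If $\rho\le1$, we use only the first round. Gallager's bound for the single letter $P_n$ and Markov's inequality give $p_n^*\le e^{n\epsilon}M^{-\rho}e^{\Lambda(\rho;P_n)}$ w.h.p.

If $\rho>1$, take $A$ and $r$ from (17), for $P_n$ and the optimal $g$. Let

$$Z_j(\boldsymbol x)=\sum_{\bar{\boldsymbol x}\ne\boldsymbol x}A(\boldsymbol x,\bar{\boldsymbol x})\,\mathbb 1\big[\Phi_j(\bar{\boldsymbol x})=\Phi_j(\boldsymbol x)\big].$$

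Its mean is at most $r(\boldsymbol x)/M$, so it exceeds $e^{n\epsilon}r(\boldsymbol x)/M$ with probability at most $e^{-n\epsilon}$. The rounds are independent and $|\mathcal X|^ne^{-n\epsilon k}\to0$. Hence w.h.p. every $\boldsymbol x$ has a round $j(\boldsymbol x)$ in which this threshold is not exceeded. We use this expurgation rule and decode by maximizing $g$ over the cell. By the union bound,

$$p_n^*\le\sum_{\boldsymbol x}\ \sum_{\substack{\bar{\boldsymbol x}\ne\boldsymbol x\\ \text{same cell}}}A(\boldsymbol x,\bar{\boldsymbol x})^\rho\le\sum_{\boldsymbol x}Z_{j(\boldsymbol x)}(\boldsymbol x)^\rho\le\Big(\frac{e^{n\epsilon}}M\Big)^\rho e^{\Lambda(\rho;P_n)}.$$

As $\rho$ and $\epsilon$ are arbitrary, every exponent below $E(R)$ is attained w.h.p.

*Converse for memoryless sources.* Let $P_n=P^n$, so that $\Lambda(\rho)=\Lambda(\rho;P)$. We show that for every $\epsilon>0$, w.h.p. $p_n^*\ge e^{-n(E(R)+\epsilon)}$. For $\rho\ge1$, let $R_\rho$ be the value of $H(\bar X|X)$ under $\pi_\rho$. By Theorem 1, $R_\rho$ is continuous in $\rho$, and

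$$\mathcal E(\pi_\rho)=\rho R_\rho-\Lambda(\rho).\tag{19}$$

Since $\mathcal E$ is bounded, comparing $\pi_\rho$ with the uniform distribution in (6) shows that $R_\rho\to\log|\mathcal X|$ as $\rho\to\infty$. We distinguish three cases.

*Case 1: $R\le R_{\rm cr}$.* The supremum in (2) is attained in $[0,1]$, so $E_{\rm sp}(R)\le E(R)$. The sphere-packing bound gives the claim.

*Case 2: $R\ge R_1$.* Choose $\rho\ge1$ with $R_\rho=R$. By (19), $\mathcal E(\pi_\rho)\le E(R)$. Mix $\pi_\rho$ with a small amount of the uniform distribution. By concavity, this makes $H(\bar X|X)$ strictly larger than $R$, while it changes $\mathcal E$ arbitrarily little. Lemma 1 gives the claim.

*Case 3: $R_{\rm cr}<R<R_1$.* Since $R>E_0'(1;P)$, there are $\rho\in(1,2]$ and $\xi>0$ with

$$\rho R-E_0(\rho;P)=R-\Lambda(1)+\xi.$$

Take $0<\epsilon<\min\{\xi/4,R_1-R\}$. Let $\Psi$ be a further, independent random binning into $K=\lceil e^{n(R_1-R-\epsilon)}\rceil$ bins.

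Fix an optimal expurgation rule for $\Phi=(\Phi_1,\dots,\Phi_k)$ and append $\Psi(\boldsymbol x)$ to its message. Let $p'$ be the resulting MAP error probability. The new code is an expurgation of the random binnings $(\Phi_j,\Psi)$, whose rate tends to $R_1-\epsilon$. By Lemma 1 with $\pi_1$, and by (19), w.h.p. $p'\ge e^{-n(R_1-\Lambda(1)+\epsilon)}$. Consequently, w.h.p. over $\Phi$,

$$K\,\mathbb E[p'\,|\,\Phi]\ge\tfrac12e^{-n(R-\Lambda(1)+2\epsilon)}.\tag{20}$$

Call $\bar{\boldsymbol x}\ne\boldsymbol x$ a *competitor* of $(\boldsymbol x,\boldsymbol y)$ if $P^n(\bar{\boldsymbol x},\boldsymbol y)\ge P^n(\boldsymbol x,\boldsymbol y)$. Let $N$ count the competitors in the original cell of $\boldsymbol x$, and let $N_j$ count those in its bin under $\Phi_j$. Then $N\le\mathbb 1[N\ge1]+\sum_jN_j\mathbb 1[N_j\ge2]$. Counting ties as errors at most doubles the MAP error probability, so the union bound gives

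$$K\,\mathbb E[p'\,|\,\Phi]\le\sum_{\boldsymbol x,\boldsymbol y}P^n(\boldsymbol x,\boldsymbol y)\,N\le2p_n^*+\Xi,\qquad\Xi=\sum_j\sum_{\boldsymbol x,\boldsymbol y}P^n(\boldsymbol x,\boldsymbol y)\,N_j\mathbb 1[N_j\ge2].$$

Each $N_j$ is binomial, with mean

$$\nu\le\frac1M\sum_{\bar{\boldsymbol x}}\Big(\frac{P^n(\bar{\boldsymbol x},\boldsymbol y)}{P^n(\boldsymbol x,\boldsymbol y)}\Big)^{\frac1{1+\rho}}.$$

Since $N_j\mathbb 1[N_j\ge2]\le\min\{N_j,N_j(N_j-1)\}$, its expectation is at most $\min\{\nu,\nu^2\}\le\nu^\rho$. Thus $\mathbb E[\Xi]\le kM^{-\rho}e^{nE_0(\rho;P)}$. By Markov's inequality, w.h.p. $\Xi\le e^{-n(R-\Lambda(1)+\xi/2)}$, which is negligible against (20). Hence w.h.p. $p_n^*\ge e^{-n(R-\Lambda(1)+3\epsilon)}$. The claim follows, because $R-\Lambda(1)\le E(R)$.

*Converse for regular sources.* Fix $m$, and write $n=m\tilde n+t$ with $0\le t<m$. Restrict attention to the pairs $(\boldsymbol x,\boldsymbol y)$ whose last $t$ symbols take fixed values. By (7), the probability of such a pair is at least $c_me^{-\kappa\tilde n}$ times the probability of its first $\tilde n$ blocks under the memoryless source with letter distribution $P_m$. Here $c_m>0$ does not depend on $n$.

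The restricted binnings are random binnings of this memoryless source, at rate $mR$ per letter. Apply the memoryless converse along each residue $t$. For every $\epsilon>0$ we obtain, w.h.p.,

$$-\frac1n\log p_n^*\le\sup_{\rho\ge0}\Big(\rho R-\frac1m\Lambda(\rho;P_m)\Big)+\frac\kappa m+\epsilon\le E(R)+\frac{2\kappa}m+\epsilon,$$

where the last step uses (8). Since $m$ is arbitrary, the proof is complete. ∎

## VII. Proof of Theorem 4: No Finite-Letter Expression

We use the following theorem of Bianconi [18]: *no restriction of the sine function to a nonempty open interval is definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$.*

Limits, suprema, partial derivatives, compositions and inverses can all be written as first-order formulas. These operations therefore preserve the class of finite-letter functions.

Suppose that $\tilde E$ exists as in the theorem. By (14), $u(R;a,b)=\lim_{\beta\to\infty}\tilde E(R;\beta a,\beta b)/\beta$, so $u$ is finite-letter.

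We first recover $F$ from $u$. Let $\psi(\rho)=\rho F(a/\rho,b/\rho)$. On a finite array, $\rho$ times the logarithm of the partition function is the maximum, over distributions, of $\rho$ times the entropy minus the mean energy. Hence $\psi$ is convex, with slopes in $[0,\log2]$.

By (13), $R-u(R;a,b)\le\psi(1)$ for every $R$, with equality when $R$ is a subgradient of $\psi$ at $1$. The function $R-u$ is concave, and it is finite on $(0,\log 2)$. Its supremum over $[0,\log2]$ is therefore unchanged when the endpoints are removed. Thus

$$F(a,b)=\sup_{0<R<\log2}\ R-u(R;a,b),$$

and $F$ is finite-letter.

We now differentiate (12). Put $C=\cosh a\cosh b-\sinh a\cos\theta$ and $C'=\partial C/\partial a=\sinh a\cosh b-\cosh a\cos\theta$. Then $C>0$ and $C^2-\sinh^2b=C'^2+\sin^2\theta$. Integrating over $\varphi$ gives

$$F(a,b)=\log2-\frac{a+b}2+\frac1{2\pi}\int_0^\pi\log\frac{C+\sqrt{C^2-\sinh^2b}}2\,d\theta.$$

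For $0<\theta<\pi$, the derivative of the integrand with respect to $a$ is $C'/\sqrt{C'^2+\sin^2\theta}$, which is at most one in absolute value. So we may differentiate under the integral sign for all $a,b>0$:

$$\frac{\partial F}{\partial a}=-\frac12+\frac1{2\pi}\int_0^\pi\frac{C'}{\sqrt{C'^2+\sin^2\theta}}\,d\theta.$$

On the critical curve $\sinh a\sinh b=1$ we have $\cosh b=\coth a$, and hence $C'=(1-\cos\theta)\cosh a$. Write $\tau=\tanh a$ and substitute $z=\cos(\theta/2)$. On this curve,

$$\frac{\partial F}{\partial a}=-\frac12+\frac1\pi\int_0^1\frac{dz}{\sqrt{1-\tau^2z^2}}=-\frac12+\frac{\arcsin\tau}{\pi\tau}.\tag{21}$$

The critical curve has a finite-letter parametrization by $\tau\in(0,1)$. So (21) shows that the arcsine on $(0,1)$ is finite-letter, and therefore so is its inverse, the sine on $(0,\pi/2)$. This contradicts Bianconi's theorem. The first assertion of Theorem 4 is the case $\tilde E=E$. ∎

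## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] R. G. Gallager, "Source coding with side information and universal coding," MIT Tech. Rep. LIDS-P-937, 1979.

[3] I. Csiszár and J. Körner, "Towards a general theory of source networks," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[4] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] B. G. Kelly and A. B. Wagner, "Improved source coding exponents via Witsenhausen's rate," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] M. Dabirnia, H. Joudeh and A. Guillén i Fàbregas, "Dual domain expurgated error exponents for source coding with side information," arXiv:2508.03467, 2025.

[7] M. Hayashi and S. Watanabe, "Finite-length analyses for source and channel coding on Markov chains," *Entropy*, vol. 22, 2020.

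[8] B. H. Marcus and R. M. Roth, "Improved Gilbert–Varshamov bound for constrained systems," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[9] O. Zuk, I. Kanter and E. Domany, "The entropy of a binary hidden Markov process," *J. Stat. Phys.*, vol. 121, 2005.

[10] N. Merhav, "Another look at expurgated bounds and their statistical-mechanical interpretation," arXiv:1301.4117, 2013.

[11] A. Somekh-Baruch, J. Scarlett and A. Guillén i Fàbregas, "Generalized random Gilbert–Varshamov codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] D. W. Boyd, "The power method for $\ell^p$ norms," *Linear Algebra Appl.*, vol. 9, 1974.

[13] L. Onsager, "Crystal statistics. I. A two-dimensional model with an order-disorder transition," *Phys. Rev.*, vol. 65, 1944.

[14] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*. Springer, 1987.

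[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[16] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[17] W. Samotij, "Counting independent sets in graphs," *European J. Combin.*, vol. 48, 2015.

[18] R. Bianconi, "Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function," *J. Symbolic Logic*, vol. 62, 1997.
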